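# A Short Proof of Private No-regret Learning in Adversarial Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bai et al. [2024] gave problem-dependent regret bounds for adversarial Markov decision processes (MDPs) with unknown transitions. Their bounds cover joint and local differential privacy (JDP and LDP), with full-information or bandit feedback. We give a short, self-contained proof of these guarantees, using simplified algorithms that keep only a lower confidence bound on the transition function. Under both kinds of feedback, the cost of not knowing the transitions is then a single quantity: the probability mass that the lower bound loses. In the bandit setting, a signed estimator removes the need for upper occupancy bounds and improves the dependence on the number of states. We also correct several points in the original statements and privacy mechanisms.

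## 1 INTRODUCTION

In private reinforcement learning, each episode is an interaction with one user, whose states and losses must be protected. When preferences vary unpredictably between users, the losses are naturally modeled as adversarial. Bai et al. [2024] initiated the study of this problem. Their main results (Theorems 3.3 and 4.2) bound the regret in terms of the accuracy of a *Privatizer*, the mechanism that releases noisy statistics. Their JDP and LDP bounds (Theorems 5.2 and 5.8) follow by choosing the Privatizer.

That analysis is long. It makes the noisy counts consistent through a linear program, transfers an empirical Bernstein inequality to them, and expands occupancy measures to second order to control an upper occupancy bound. We need none of these steps. Our contributions are as follows.

1. Under full information, we derive the regret bound from one confidence lemma and the be-the-leader argument (Theorem 3.3).

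2. Under bandit feedback, we subtract the observed reward from a *lower* occupancy bound. The bias analysis then takes two lines, and the privacy terms improve by factors of $X^2$ and $\sqrt X$ (Theorem 4.2).

3. We give explicit Privatizers and obtain all four JDP and LDP guarantees (Theorem 5.2 and Table 1).

| Feedback | Privacy | Bai et al. [2024] | This paper |
|---|---|---|---|
| Full | JDP | $X^2AH^2/\varepsilon$ | $H\sqrt K+X^2AH^2/\varepsilon$ |
| Full | LDP | $X^2AH^2\sqrt K/\varepsilon$ | $X^2AH^2\sqrt K/\varepsilon$ |
| Bandit | JDP | $AH\sqrt{X^3K}/\varepsilon$ | $AH\sqrt{X^3K}/\varepsilon$, and also $(XAH\sqrt K+X^2AH^2)/\varepsilon$ |
| Bandit | LDP | $X^4AH^2\sqrt K/\varepsilon$ | $X^2AH^2\sqrt K/\varepsilon$ |

Table 1: Expected regret beyond the common term $HC_M\sqrt K$, for $\varepsilon\le1$ and up to logarithmic factors. The notation is defined in Section 2.

Two differences from the printed statements should be noted. First, we display the non-private terms that they omit. For example, $H\sqrt K$ occurs in the original proof, and the first row is false without a term of order $\sqrt K$. Second, we keep the model and the assumptions on the Privatizer but modify the algorithms. In the bandit setting a change is necessary, because the printed algorithm can have linear regret under those assumptions. Section 5.3 gives details.

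### 1.1 RELATED WORK

Online learning over occupancy measures is due to Zimin and Neu [2013]. Rosenberg and Mansour [2019] extended it to unknown transitions, and Jin et al. [2020] introduced upper occupancy bounds for bandit feedback. Lee et al. [2020] used the log-barrier in this setting, and its tolerance of signed estimates is well known [Wei and Luo, 2018].

Sub-stochastic lower confidence transitions appear as the "optimistic transition" of Jin et al. [2023]. Zhang [2026] and Li and Tsuchiya [2026] recently reached the non-private minimax rate with more elaborate algorithms. Zhang uses lower confidence transitions as a prediction inside an importance-weighted estimator. This is the closest idea to ours that we know, although that estimator still divides by an upper occupancy bound. Li and Tsuchiya avoid the division by spreading each loss over later episodes.

On the privacy side, we use tree counters [Chan et al., 2011] and the billboard argument [Hsu et al., 2014]. Noise padding and the one-shot noise argument come from Agarwal and Singh [2017], as they do in Bai et al. [2024]. Effective support and intervals obtained by inverting Bernstein's inequality follow Bourel et al. [2020]. He [2026] treats private linear MDPs with adaptive rewards at rate $K^{3/4}$. We know of no other proof of the guarantees in Table 1.

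## 2 PRELIMINARY

### 2.1 ADVERSARIAL MDPS

There are $A$ actions and $X$ states. The states form layers $\mathcal X_0=\{x_0\},\mathcal X_1,\dots,\mathcal X_H=\{x_H\}$, so $H<X$. An unknown transition function $P$ moves from each layer to the next. The losses $\ell_1,\dots,\ell_K$ take values in $[0,1]$ and are fixed in advance. In episode $k$ the learner follows a policy $\pi_k$. The feedback is the trajectory, together with all of $\ell_k$ (full information) or its values along the trajectory (bandit).

Vectors are indexed by pairs $(x,a)$ with $x\ne x_H$. Products, quotients and inequalities of vectors are entrywise. With $\sigma(p)=\sqrt{p(1-p)}$, the effective supports are

$$C_{x,a}=\Big(\sum_{x'}\sigma\big(P(x'|x,a)\big)\Big)^2,\qquad C_M=\sum_{h=0}^{H-1}\Big(\sum_{x\in\mathcal X_h,\,a}C_{x,a}\Big)^{1/2}\le X\sqrt A.$$

Set $\iota=\ln(2X^2AK^2)$ and $\delta=XA/K$. We assume $K>XA$, since otherwise the regret is at most $HXA$.

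#### 2.1.1 Occupancy Measures

For $q\ge0$, write $q(x)=\sum_aq(x,a)$ and $\pi^q(a|x)=q(x,a)/q(x)$, with $\pi^q$ uniform where $q(x)=0$.

A *sub-transition* $M$ has nonnegative entries $M(x'|x,a)$ between consecutive layers and nonnegative *leak* $b(x,a)=1-\sum_{x'}M(x'|x,a)$. Put $(qM)(x')=\sum_{x,a}q(x,a)M(x'|x,a)$. The occupancy measure $q=q^{M,\pi}$ is defined by $q(x,a)=q(x)\pi(a|x)$ and

$$q(x_0)=1,\qquad q(x)=(qM)(x)\quad(x\ne x_0,x_H).\tag{2.1}$$

Let $q_k=q^{P,\pi_k}$, and let $q^*$ be the occupancy measure under $P$ of the best fixed policy. The regret is $\mathcal R_K=\sum_k\langle q_k-q^*,\ell_k\rangle$.

Our algorithms optimize over the polytope

$$\Delta(M)=\{q\ge0:\ q\text{ has mass 1 on each layer }h<H,\ \ q(x)\ge(qM)(x)\text{ for }x\ne x_0,x_H\}.$$

It contains the occupancy measures of every transition function $P'\ge M$, and so it is nonempty.

**Lemma 2.1** *Let $M\le M'$ be sub-transitions, and let $b$ be the leak of $M$. Then:*

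*(a) $\Delta(M')\subseteq\Delta(M)$ and $q^{M,\pi}\le q^{M',\pi}$;*

*(b) $q^{M,\pi^q}\le q$ for every $q\in\Delta(M)$;*

*(c) $H-\|q^{M,\pi}\|_1\le H\langle q^{M,\pi},b\rangle$.*

**Proof** The inclusion is immediate, and the entrywise inequalities follow by induction over layers. For (c), the mass lost between layers $h$ and $h+1$ is $\sum_{x\in\mathcal X_h,a}q^{M,\pi}(x,a)b(x,a)$. Hence every layer has mass at least $1-\langle q^{M,\pi},b\rangle$. ∎

### 2.2 DIFFERENTIAL PRIVACY IN ADVERSARIAL MDPS

User $k$ supplies the state responses and losses of episode $k$. An algorithm is *$\varepsilon$-JDP* if replacing one user changes the probability of any event about the other users' actions by a factor of at most $e^\varepsilon$ [Vietri et al., 2020]. It is *$\varepsilon$-LDP* if it sees only one randomized message from each user, and changing her feedback changes the probability of any set of messages by a factor of at most $e^\varepsilon$ [Garcelon et al., 2021].

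Let $I_k(x,a)$ and $I_k(x,a,x')$ indicate the visits in episode $k$. Put $N_k=\sum_{i<k}I_i$ and $L_k=\sum_{i<k}\ell_i$. We write $\mathbb E_k$ for expectation given everything generated before episode $k$ is played.

**Assumption 2.2 (Private counts)** *Before episode $k$, the Privatizer releases $\widetilde N_k(x,a)\ge0$ and $\widetilde N_k(x,a,x')$. With probability at least $1-2\delta$, for all $k,x,a,x'$,*

$$0\le\widetilde N_k(x,a)-N_k(x,a)\le E_N,\qquad|\widetilde N_k(x,a,x')-N_k(x,a,x')|\le E_N.$$

This is weaker than Assumption 2.3 of Bai et al. [2024], because the counts need not be consistent with each other. Our precision levels $E_N,E_L,E_R$ are their $E_{\varepsilon,\delta},E_\varepsilon,E'_{\varepsilon,\delta}$.

## 3 FULL-INFORMATION SETTING

We first build the lower confidence bound used in both settings. For each triple $(x,a,x')$, let $p_k(x'|x,a)$ be the least $p\in[0,1]$ such that

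$$\widetilde N_k(x,a,x')-p\widetilde N_k(x,a)\le\beta_k(p):=\sigma(p)\sqrt{2\iota\widetilde N_k(x,a)}+2E_N+\iota,\tag{3.1}$$

or $0$ if there is none. Set $M_1=0$ and $M_k=\max\{M_{k-1},p_k\}$, except that a row is left unchanged if its sum would exceed one. The sets $\Delta(M_k)$ are therefore decreasing. Let $b_k$ be the leak of $M_k$.

Let $G_k$ be the event that, for all $i\le k$ and all triples,

$$\widetilde N_i(x,a)\ge N_i(x,a),\qquad\big|\widetilde N_i(x,a,x')-P(x'|x,a)\widetilde N_i(x,a)\big|\le\beta_i\big(P(x'|x,a)\big).$$

Let $\tau$ be the number of $k\le K$ for which $G_k$ holds. The event $\{k\le\tau\}=G_k$ is determined before episode $k$.

**Lemma 3.1** *We have $\mathbb P[\tau<K]\le3\delta$, and $M_k\le P$ for all $k\le\tau$. Moreover,*

$$H\sum_{k\le\tau}\langle I_k,b_k\rangle\le B:=12HC_M\sqrt{K\iota}+8HX^2A(E_N+\iota)\iota.$$

**Proof** Bernstein's inequality states that a sum $S$ of $n$ independent Bernoulli$(p)$ variables satisfies $|S-np|\le\sigma(p)\sqrt{2n\iota}+\iota$ with probability at least $1-2e^{-\iota}$. Draw the successive next states of each pair in advance, and apply the inequality to every triple and every $n\le K$. The total failure probability is at most $1/K\le\delta$. Together with Assumption 2.2, this proves the first claim.

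On $G_k$, the true probabilities satisfy (3.1) at all times up to $k$. Thus $M_k\le P$, no row update has been refused, and $M_k\ge p_k$ if $k\ge2$.

Fix $k\le\tau$ and a triple with $N_k(x,a)\ge1$. Abbreviate $n=\widetilde N_k(x,a)$, $P=P(x'|x,a)$, $p=p_k(x'|x,a)$ and $t=P-p\ge0$. Since $\sigma(p)^2\le P(1-p)\le\sigma(P)^2+t$,

$$nt\le\beta_k(P)+\beta_k(p)\le2\beta_k(P)+\sqrt{2\iota nt}\le2\beta_k(P)+nt/2+\iota.$$

Solving for $t$ and summing over $x'$ gives

$$b_k(x,a)\le6\sqrt{\frac{C_{x,a}\,\iota}{\max\{1,N_k(x,a)\}}}+\frac{8X(E_N+\iota)}{\max\{1,N_k(x,a)\}}.$$

This also holds for unvisited pairs, because $b_k\le1$. Summed over the visits to $(x,a)$, the right side is at most $12\sqrt{\iota C_{x,a}N_{K+1}(x,a)}+8X(E_N+\iota)\iota$. Each layer receives $K$ visits, so Cauchy–Schwarz within each layer finishes the proof. ∎

Define the *lower occupancy measure* and its *deficit* by

$$f_k=q^{M_k,\pi_k},\qquad d_k=H-\|f_k\|_1.$$

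Suppose that $\pi_k=\pi^{\hat q_k}$ for some $\hat q_k\in\Delta(M_k)$. Since $\mathbb E_kI_k=q_k$, Lemmas 2.1 and 3.1 give

$$q^*\in\Delta(M_k),\quad f_k\le\hat q_k,\quad f_k\le q_k\quad(k\le\tau),\qquad\mathbb E\sum_{k\le\tau}d_k\le B.\tag{3.2}$$

The two main theorems use nothing else about the transitions.

With full information, we run follow-the-regularized-leader. Let $\psi$ be continuous on $\Delta(0)$, with range at most $H\iota$, and $\frac1{3H}$-strongly convex in $\|\cdot\|_1$. The negative entropy $\sum q\ln q$ qualifies, because its Hessian satisfies $\sum v^2/q\ge\|v\|_1^2/H$. Given private cumulative losses $\widetilde L_k$, the learner plays $\pi^{\hat q_k}$, where

$$\hat q_k=F_k(\widetilde L_k),\qquad F_k(c)=\operatorname*{argmin}_{q\in\Delta(M_k)}\ \langle c,q\rangle+\psi(q)/\eta.$$

Adding the strong convexity inequalities at two minimizers yields

$$\|F_k(c)-F_k(c')\|_1\le3H\eta\|c-c'\|_\infty.\tag{3.3}$$

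**Assumption 3.2 (Private losses, full information)** *The vectors $Z_k=\widetilde L_k-L_k$ have a common law, with $\mathbb E[\max Z_k-\min Z_k]\le E_L$. Each $Z_k$ is independent of $(N_i,\widetilde N_i)_{i\le k}$.*

The freshly drawn i.i.d. noise of Bai et al. [2024, Assumption 3.2] is a special case.

**Theorem 3.3** *Under Assumptions 2.2 and 3.2, the choice $\eta=1/\sqrt K$ gives*

$$\mathbb E[\mathcal R_K]\le\widetilde{\mathcal O}\big(H(C_M+1)\sqrt K+HX^2A(E_N+1)+HE_L\big).$$

**Proof** Let $Z$ be a copy of $Z_1$ that is independent of the whole run. By Assumption 3.2, replacing $\hat q_k$ by $F_k(L_k+Z)$ does not change $\mathbb E[\mathbf 1_{G_k}\langle\hat q_k,\ell_k\rangle]$. By (3.3), replacing it further by $y_k=F_k(L_{k+1}+Z)$ changes this quantity by at most $3H\eta$.

Put $\Phi_k(q)=\langle L_{k+1}+Z,q\rangle+\psi(q)/\eta$ and $y_0=y_1$. Because the feasible sets decrease,

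$$\Phi_k(y_k)=\Phi_{k-1}(y_k)+\langle y_k,\ell_k\rangle\ge\Phi_{k-1}(y_{k-1})+\langle y_k,\ell_k\rangle.$$

If $\tau\ge1$, then $\Phi_\tau(y_\tau)\le\Phi_\tau(q^*)$. Telescoping therefore gives

$$\sum_{k\le\tau}\langle y_k-q^*,\ell_k\rangle\le\Phi_0(q^*)-\Phi_0(y_0)\le H(\max Z-\min Z)+H\iota/\eta.$$

Hence, for every $\eta>0$,

$$\mathbb E\sum_{k\le\tau}\langle\hat q_k-q^*,\ell_k\rangle\le HE_L+H\iota/\eta+3H\eta K.\tag{3.4}$$

For $k\le\tau$, (3.2) gives $\langle q_k-\hat q_k,\ell_k\rangle\le\langle q_k-f_k,\ell_k\rangle\le d_k$. These terms add at most $B$ in expectation. The episodes after $\tau$ add at most $3\delta HK=3HXA$. ∎

## 4 BANDIT SETTING

We hand the Privatizer the rewards $r_k=1-\ell_k$ in place of the losses. They also lie in $[0,1]$, so the same mechanism applies. The following is Assumption 4.1 of Bai et al. [2024] for this input.

**Assumption 4.1 (Private feedback, bandit setting)** *The Privatizer returns $\tilde r_k=r_kI_k+Z_k$. The entries of $Z_k$ are freshly drawn, i.i.d. and centered. With probability at least $1-\delta$, we have $\|Z_k\|_\infty\le E_R$ for all $k$.*

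We may suppose that the noise is symmetric. If it is not, the learner subtracts an independent copy, obtained by running the mechanism on the zero vector. This only doubles $E_R$ and the failure probability.

The algorithm is mirror descent with the log-barrier divergence

$$D(u,w)=\sum_{x,a}\Big(\frac uw-1-\ln\frac uw\Big)(x,a).$$

It works on the shifted sets $W_k=\Delta(M_k)+\mathbf 1/K$, with iterates $w_k=\hat q_k+\mathbf 1/K$. Start with $\hat q_1$ uniform on each layer. In episode $k$, play $\pi_k=\pi^{\hat q_k}$ and compute

$$g_k=f_k-\tilde r_k,\qquad w_k'=\frac{w_k}{1+\eta g_k},\qquad w_{k+1}=\operatorname*{argmin}_{w\in W_{k+1}}D(w,w_k').\tag{4.1}$$

Here the entries of $g_k$ are clipped to $[-1-E_R,\,1+E_R]$. The implied loss estimate is $g_k/w_k$.

**Theorem 4.2** *Let $V=2H+XAE_R^2$ and $\eta=\min\big\{\frac1{2(1+E_R)},\sqrt{\frac{XA\iota}{KV}}\big\}$. Under Assumptions 2.2 and 4.1,*

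$$\mathbb E[\mathcal R_K]\le\widetilde{\mathcal O}\big(HC_M\sqrt K+\sqrt{HXAK}+HX^2A(E_N+1)+XAE_R\sqrt K\big).$$

**Proof** Replace by zero each noise entry whose absolute value exceeds $E_R$. The noise remains centered, by symmetry, and clipping never occurs. The run changes with probability $\mathcal O(\delta)$. This change and the episodes after $\tau$ together cost $\mathcal O(\delta HK)=\mathcal O(HXA)$. Let $u=q^*+\mathbf 1/K$.

*Bias.* For $k\le\tau$, the mean $\bar g_k=\mathbb E_kg_k=f_k-q_k(1-\ell_k)$ satisfies, by (3.2),

$$\langle\mathbf 1,\bar g_k\rangle=\langle q_k,\ell_k\rangle-d_k,\qquad\bar g_k\le f_k\ell_k\le w_k\ell_k.$$

The second relation gives $\langle u/w_k,\bar g_k\rangle\le\langle q^*,\ell_k\rangle+XA/K$. Subtracting it from the first,

$$\langle q_k-q^*,\ell_k\rangle\le\mathbb E_k\langle\mathbf 1-u/w_k,\,g_k\rangle+d_k+XA/K.\tag{4.2}$$

*Mirror descent.* Since $-\ln(1+t)\le-t+t^2$ for $|t|\le1/2$,

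$$D(u,w_k')-D(u,w_k)=\sum_{x,a}\Big(\frac{\eta ug_k}{w_k}-\ln(1+\eta g_k)\Big)\le-\eta\langle\mathbf 1-u/w_k,g_k\rangle+\eta^2\|g_k\|_2^2.$$

For $k<\tau$ we have $u\in W_{k+1}$. The Pythagorean inequality for Bregman projections onto a convex set then gives $D(u,w_{k+1})\le D(u,w_k')$. Telescoping, and using $D\ge0$ at the last step,

$$\sum_{k\le\tau}\langle\mathbf 1-u/w_k,g_k\rangle\le D(u,w_1)/\eta+\eta\sum_{k\le\tau}\|g_k\|_2^2.\tag{4.3}$$

On each layer, $w_1$ is constant and has the same mass as $u$. Hence $D(u,w_1)=\sum\ln(w_1/u)\le XA\ln(K+1)\le XA\iota$. Also,

$$\mathbb E_k\|g_k\|_2^2\le\|f_k\|_2^2+\mathbb E_k\|r_kI_k\|_2^2+XAE_R^2\le V.$$

Combining (3.2), (4.2) and (4.3) gives $\mathbb E[\mathcal R_K]\le XA\iota/\eta+\eta KV+B+\mathcal O(HXA)$. Substituting $\eta$ proves the theorem. ∎

**Remark 4.3** *Bai et al. [2024] have the privacy terms $HX^4AE_N$ and $AE_R\sqrt{X^3K}$. Ours are smaller by factors of $X^2$ and $\sqrt X$. Taking $E_N=E_R=0$ and using $\min\{HK,HX^2A\}\le HX\sqrt{AK}$, we also recover the rate $\widetilde{\mathcal O}(HX\sqrt{AK})$ of Jin et al. [2020] in expectation.*

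## 5 PRIVACY AND REGRET GUARANTEES

### 5.1 CENTRAL AND LOCAL PRIVATIZERS

Fix a family of blocks of episodes such that each episode lies in at most $J$ blocks and each prefix is a disjoint union of at most $T$ blocks.

- The Central Privatizer uses dyadic intervals, with $J=T=\lfloor\log_2K\rfloor+1$. Set $\Gamma=1$.
- The Local Privatizer uses singletons, with $J=1$ and $T=K$. Each user adds her own noise. Set $\Gamma=\sqrt K$.

In both cases $J\sqrt T=\widetilde{\mathcal O}(\Gamma)$.

A *counter of scale $\lambda$* adds independent $\mathrm{Lap}(\lambda)$ noise to each coordinate of each completed block sum. It reports a prefix sum by adding noisy blocks. It then pads the result with fresh noise, so that each coordinate's error is a sum of exactly $T$ independent Laplace variables. Both Privatizers are built as follows.

1. Feed the pair and triple indicators to a counter of scale $\lambda_N=6HJ/\varepsilon$. Add $4\lambda_N\iota\sqrt T$ to each pair count and take its positive part.
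2. With bandit feedback, add $\mathrm{Lap}(6H/\varepsilon)$ to every entry of $r_kI_k$.
3. With full information, feed $\ell_k$ to two independent counters of scale $\lambda_L=6XAJ/\varepsilon$. Call their outputs $\widetilde L_k$ and $\widetilde L_k'$.

**Lemma 5.1** *Suppose that the policies depend only on earlier releases and on independent coins. Then the Central Privatizer gives $\varepsilon$-JDP and the Local Privatizer gives $\varepsilon$-LDP.*

*Assumption 2.2 holds with $E_N=8\lambda_N\iota\sqrt T=\widetilde{\mathcal O}(H\Gamma/\varepsilon)$, and Assumption 4.1 holds with $E_R=6H\iota/\varepsilon$.*

*Let $E_L=4\lambda_L\iota\sqrt T=\widetilde{\mathcal O}(XA\Gamma/\varepsilon)$. The errors $Z_k$ of either loss counter have a common law and satisfy $\mathbb E[\max Z_k-\min Z_k]\le E_L$ and $\mathbb P[\max_k\|Z_k\|_\infty>E_L]\le1/K$.*

**Proof** Condition on the padding and on all coins, including those used to sample actions. Fix values for all noisy blocks and noisy rewards. These values determine every policy, so replacing one user changes only her own input to the Privatizer. In $\ell_1$ norm, that change is at most $4H$ for the indicators, $2H$ for the bandit rewards, and $XA$ for the loss function.

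The joint density of the fixed values is a product of Laplace densities. Its logarithm changes by at most $2\varepsilon/3$ from step 1, and by at most $\varepsilon/3$ from step 2 or step 3. The other users' actions are functions of these values, the coins and their own data, which proves JDP. The same calculation for a single message proves LDP.

A coordinate $\xi$ of a counter's error satisfies

$$\mathbb E\exp\big(|\xi|/(2\lambda\sqrt T)\big)\le2\big(1-\tfrac1{4T}\big)^{-T}\le4.$$

Markov's inequality and a union bound show that all errors of the counter are at most $4\lambda\iota\sqrt T$ in absolute value, with probability at least $1-1/K$. Jensen's inequality gives $\mathbb E\|Z_k\|_\infty\le2\lambda_L\sqrt T\ln(4XA)\le E_L/2$. Finally, each bandit noise entry exceeds $E_R$ in absolute value with probability $e^{-\iota}$. ∎

### 5.2 ACHIEVING JDP AND LDP

**Theorem 5.2** *For every $\varepsilon>0$, there are $\varepsilon$-JDP algorithms (with $\Gamma=1$) and $\varepsilon$-LDP algorithms (with $\Gamma=\sqrt K$) such that*

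$$\mathbb E[\mathcal R_K^{\rm Full}]\le\widetilde{\mathcal O}\Big(H(C_M+1)\sqrt K+HX^2A+\frac{X^2AH^2\Gamma}\varepsilon\Big),$$

$$\mathbb E[\mathcal R_K^{\rm Bandit}]\le\widetilde{\mathcal O}\Big(HC_M\sqrt K+\sqrt{HXAK}+HX^2A+\frac{X^2AH^2\Gamma+XAH\sqrt K}\varepsilon\Big).$$

*Each episode requires at most two convex programs in at most $XA$ variables. For $\varepsilon\le1$, all bounds in the last column of Table 1 hold.*

**Proof** The bandit bound follows from Theorem 4.2 and Lemma 5.1. With full information, Lemma 5.1 supplies all of Assumption 3.2 except independence. Appendix A uses the second loss counter to obtain independence and proves the stated bound.

For $\varepsilon\le1$, only the entry $AH\sqrt{X^3K}/\varepsilon$ of Table 1 needs comment. If $K\ge H^2X$, then $X^2AH^2\le AH\sqrt{X^3K}$. Otherwise, $\mathcal R_K\le HK\le H^2\sqrt{XK}\le AH\sqrt{X^3K}/\varepsilon$. ∎

### 5.3 FURTHER DISCUSSIONS

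We depart from Bai et al. [2024] in three respects.

**Non-private terms.** The terms $HX^2A$ and $H\sqrt K$ appear in their Lemmas D.1 and D.2, but not in their theorem statements. Some such correction is necessary. For $H=1$ and $A=2$ we have $C_M=0$, so their full-information JDP bound would be polylogarithmic in $K$. This contradicts the $\Omega(\sqrt K)$ lower bound for two experts [Cesa-Bianchi and Lugosi, 2006]. Our bandit term $\sqrt{HXAK}$ is the rate for known transitions [Zimin and Neu, 2013], and it is absorbed once $E_R\ge1$.

**The algorithms.** Their bandit estimator adds a positive constant to the feedback before importance weighting. Appendix B shows that this can cause linear regret. Our estimator is allowed to be negative and needs no such shift. With full information, the be-the-leader argument needs decreasing feasible sets, which our running maximum provides.

**The full-information Privatizers.** Their loss noise is calibrated to sensitivity $H$, whereas a whole loss function has sensitivity of order $XA$. In addition, a counter reuses its noise. That noise influences earlier trajectories, and hence the current feasible set, so it cannot simply be resampled in the analysis. Appendix A is needed only to close this gap. Theorems 3.3 and 4.2 do not use it.

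## 6 CONCLUSION AND FUTURE WORK

A lower confidence bound on the transitions suffices for private learning in adversarial MDPs. Under both kinds of feedback, the regret is at most a standard online learning term plus the deficit of the lower occupancy measure. We leave open whether the non-private minimax term $H\sqrt{XAK}$ can be attained with comparable privacy costs.

# Supplementary Material

## A OMITTED DETAILS FOR SECTION 5

One loss counter will drive exploration, and the other will determine the regret. For this we need nearby inputs to give occupancy measures within a factor of two of each other.

### A.1 A MULTIPLICATIVELY STABLE REGULARIZER

Let $\gamma=H/X$ and $\psi=\psi_1+\psi_2$, where

$$\psi_1(q)=\sum_{x,a}q(x,a)\ln\pi^q(a|x),\qquad\psi_2(q)=\sum_{x\ne x_H}(q(x)+\gamma)\ln(q(x)+\gamma).$$

For $\gamma=0$ this would be the negative entropy. Mixtures of action and state entropy were studied by Grytskyy et al. [2023], and the soft Bellman equations used below are standard [Neu et al., 2017].

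The range of $\psi$ on $\Delta(0)$ is at most $H\ln A+2H\ln(2/\gamma)\le H\iota$. At a positive $q\in\Delta(0)$, its second derivative in direction $v$ is

$$\sum_{x,a}\frac{\big(v(x,a)-\pi^q(a|x)v(x)\big)^2}{q(x,a)}+\sum_{x\ne x_H}\frac{v(x)^2}{q(x)+\gamma}\ \ge\ \frac{\|v\|_1^2}{3H}.$$

The inequality follows from Cauchy–Schwarz and the triangle inequality, because the denominators sum to at most $3H$. Thus $\psi$ is admissible in Section 3.

**Lemma A.1** *Let $q=F_k(c)$ and $q'=F_k(c')$, and put $f=q^{M_k,\pi^q}$ and $f'=q^{M_k,\pi^{q'}}$. If $s:=\eta\|c-c'\|_\infty\le1/(9H\sqrt{HX})$, then $f'/2\le f\le2f'$.*

**Proof** Put $m(x)=1+\ln(q(x)+\gamma)$ and $z(x,a)=\eta c(x,a)+m(x)$. Define $m'$ and $z'$ likewise. Linearizing $\psi_2$ at the optimum shows that $q$ minimizes $\langle z,\cdot\rangle+\psi_1$ over $\Delta(M_k)$, and similarly for $q'$ and $z'$. Comparing the two minimizers gives $\langle z-z',q-q'\rangle\le0$. By (3.3),

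$$\gamma\|m-m'\|_2^2\le\sum_x(m-m')(x)\,(q-q')(x)\le s\|q-q'\|_1\le3Hs^2.$$

Consequently,

$$\rho:=\sum_{h<H}\max_{x\in\mathcal X_h,\,a}|z-z'|(x,a)\le Hs+\sqrt{3HX}\,s\le\frac1{3H}.$$

Starting from $V(x_H)=0$, define backwards, for $x\in\mathcal X_h$,

$$U(x,a)=z(x,a)+\sum_{x'}M_k(x'|x,a)V(x')+b_k(x,a)\min_{\mathcal X_{h+1}}V,\qquad V(x)=-\ln\sum_ae^{-U(x,a)}.$$

Let $\mu(a|x)=e^{V(x)-U(x,a)}$. For $y\in\Delta(M_k)$, the total slack $y-yM_k$ on a layer equals the mass leaked from the preceding layer. Substituting for $z$ therefore gives

$$\langle z,y\rangle+\psi_1(y)=V(x_0)+\sum_xy(x)\,\mathrm{KL}\big(\pi^y(\cdot|x)\,\|\,\mu(\cdot|x)\big)+\sum_{h=1}^{H-1}\sum_{x\in\mathcal X_h}(y-yM_k)(x)\Big(V(x)-\min_{\mathcal X_h}V\Big).$$

Both sums are nonnegative. Both vanish if $y$ follows $\mu$ and sends all leaked mass to a minimizer of $V$ in the next layer. Hence the minimizer $q$ has $\pi^q=\mu$ wherever $q(x)>0$. Since $f\le q$, it follows that $f=q^{M_k,\mu}$. In the same way, $f'=q^{M_k,\mu'}$.

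Averages, minima and soft minima are 1-Lipschitz in the supremum norm. Backward induction thus gives $|U-U'|\le\rho$ and $|V-V'|\le\rho$, so $|\ln(\mu/\mu')|\le2\rho$. Each entry of $f$ is a sum over paths of nonnegative products with at most $H$ factors of $\mu$. Therefore $f$ and $f'$ agree within a factor $e^{2H\rho}\le e^{2/3}<2$. ∎

### A.2 PROOF OF THE FULL-INFORMATION BOUND IN THEOREM 5.2

Use the regularizer above, with $\eta=\min\{K^{-1/2},(18H\sqrt{HX}E_L)^{-1}\}$. In episode $k$, compute $\hat q_k=F_k(\widetilde L_k)$ and $\hat q_k'=F_k(\widetilde L_k')$. In this subsection, $f_k$ and $f_k'$ denote the occupancy measures of their policies under $M_k$. Then toss a fair coin.

- On heads, play $\pi^{\hat q_k'}$ and count the trajectory.
- On tails, play $\pi^{2f_k-f_k'}$ if $2f_k-f_k'\ge0$, and the uniform policy otherwise. Feed $I_k=0$ to the visit counter.

Both loss counters receive $\ell_k$ in either case. The proofs of Lemmas 3.1 and 5.1 apply unchanged, with $N_k$ counting only the episodes with heads.

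The counts now depend only on $\widetilde L'$, the coins, the count noise and the users' randomness. They are therefore independent of the noise in $\widetilde L$. Assumption 3.2 holds, and so does (3.4), whose proof did not use which policy was played.

Suppose that $k\le\tau$ and $\|\widetilde L_k-\widetilde L_k'\|_\infty\le2E_L$. By Lemma A.1, the vector $2f_k-f_k'$ is nonnegative. It satisfies (2.1) for $M_k$, so it is the occupancy measure of its own policy under $M_k$. Averaging over the coin and using $M_k\le P$,

$$\mathbb E_kq_k\ge\tfrac12f_k'+\tfrac12(2f_k-f_k')=f_k,\qquad\mathbb E_kI_k\ge\tfrac12f_k'\ge\tfrac14f_k.$$

Lemma 2.1 now gives

$$\mathbb E_k\langle q_k-\hat q_k,\ell_k\rangle\le H-\|f_k\|_1\le H\langle f_k,b_k\rangle\le4H\,\mathbb E_k\langle I_k,b_k\rangle.$$

By Lemma 3.1, these terms total at most $4B$ in expectation. The excluded events have probability at most $3\delta+2/K$ and cost $\mathcal O(HXA)$. Adding (3.4) and using $\sqrt{HX}\le X$,

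$$\mathbb E[\mathcal R_K]\le4B+\widetilde{\mathcal O}\big(H\sqrt K+H^2XE_L+HXA\big).$$

Substituting $E_N=\widetilde{\mathcal O}(H\Gamma/\varepsilon)$ and $E_L=\widetilde{\mathcal O}(XA\Gamma/\varepsilon)$ completes the proof. ∎

## B WHY THE BANDIT ALGORITHM MUST CHANGE

**Proposition B.1** *There is a Privatizer satisfying Assumptions 2.3 and 4.1 of Bai et al. [2024], with both precision levels equal to one, for which the following holds. For every large even $K$, their algorithm Private UOB-LBPS has expected regret at least $K/8$ on an instance with $H=1$ and $X=A=2$.*

**Proof** Take $\widetilde N=N+1$ and zero loss noise. Their learning rate is $\eta=\sqrt{2/K}$, their upper occupancy bound equals $q_k$, and their estimator is $(\ell_kI_k+1)/(3q_k)$. Put $D_k=1/q_k(1)-1/q_k(2)$, so that $D_1=0$. The optimality condition of their log-barrier update reads

$$D_{k+1}=\Big(1+\frac\eta3\Big)D_k+\frac\eta3\Big(\frac{\ell_k(1)I_k(1)}{q_k(1)}-\frac{\ell_k(2)I_k(2)}{q_k(2)}\Big).$$

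Let $\ell_1=(1,1)$, let $\ell_k=(0,0)$ for $2\le k\le K/2$, and let $\ell_k=(0,1)$ afterwards. Action 1 is optimal in every episode.

With probability $1/2$, action 1 is played first. Then $D_{K/2+1}=\frac{2\eta}3(1+\frac\eta3)^{K/2-1}\ge2$ for large $K$. Whenever $D_k\ge2$, we have $q_k(2)\ge1/2$, and hence $D_{k+1}\ge D_k+\frac\eta3(D_k-2)\ge2$. On this event, each of the last $K/2$ episodes contributes regret at least $1/2$. ∎
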